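# Size-Independent State Compression for Near-Optimal Control of Undirected Networks with Matched Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the state of a network can be compressed before a linear quadratic regulator (LQR) is learned. The compression is fixed before the cost is chosen, and must support an $\epsilon$-optimal static feedback for every state weight of norm at most one. We consider normalized, stabilizable networks with a symmetric negative semi-definite system matrix, $m$ inputs, and disturbances that enter through the inputs. We prove that $\mathcal O(m\log^2(1/\epsilon))$ compressed states suffice, whatever the size and spectral gap of the network, and that path networks need this many. The compression and a stabilizing controller are computed from noise-free impulse responses whose length depends only on $\epsilon$. For orthonormal input directions, the necessary dimension of each individual network equals the numerical rank of its finite-horizon controllability gramian, up to $3m$ states and a polynomial change of accuracy. In contrast, a long directed path needs a dimension at least polynomial in $1/\epsilon$.

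## I. Introduction

Learning an LQR controller from data becomes expensive as the state dimension grows. Sadamoto, Chakrabortty and Imura [1] therefore proposed to compress the state to $\xi=Px\in\mathbb R^{\hat n}$ by a singular value decomposition of measured responses, and to learn a feedback from $\xi$. Their matrix $P$ does not depend on the cost. In a consensus network of 150 nodes, they found $\hat n=11$ to be almost optimal. Their theory for lossy compression assumes a small-gain condition, and does not bound $\hat n$. This raises two questions. Would the required $\hat n$ keep growing if the network became larger and slower? And is a low-rank controllability gramian necessary for such a compression?

Several lines of work come close to these questions. Projection-based Riccati designs for known models are studied in [2], [3]. In [4], a Riccati feedback built from snapshots is proved to stabilize a self-adjoint system, given a spectral gap, enough snapshots and a small state weight. Dimension-free learning bounds are proved in [5], with constants that are polynomial in the norm of the Riccati solution. This norm is unbounded over the networks considered here. The decay of gramian eigenvalues is also well understood. Rank bounds that are logarithmic in the condition number follow from [6], and root-exponential decay for Lyapunov and Riccati equations is proved in [7]–[9]. However, decay alone does not give a controller that works uniformly over networks. A slow mode can be almost invisible in the data and still dominate the cost, or be destabilized by the feedback.

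In this paper we answer both questions for undirected networks with matched disturbances, that is, disturbances entering through the inputs. The worst-case dimension is $\Theta(m\log^2(1/\epsilon))$. For orthonormal input directions, low numerical rank of the gramian is both necessary and sufficient. The upper bound comes from a modified design whose gain is exactly optimal for the full network under another state weight, so that it needs no small-gain condition and no spectral gap. To our knowledge, neither the uniform guarantee nor the converse was known.

The design uses two existing ideas. One is the Nyström approximation [10], which was applied to kernel-based LQR in [11]. The other is to add the model error to the state weight, as in Riccati methods for uncertain systems [12].

Section II formulates the problem. Section III presents the algorithm, and Section IV analyzes it. Section V proves the converse, which Section VI applies to two networks. Section VII concludes.

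**Notation:** We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm, and $M^\dagger$ for the pseudo-inverse. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line. For a matrix function $f(\omega)$ with $m$ columns and $\Omega\subseteq\mathbb R$, we define
$$\|f\|_\Omega^2:=\frac1{2\pi m}\int_\Omega\|f(\omega)\|_F^2\,d\omega\le\frac1{2\pi}\int_\Omega\|f(\omega)\|^2d\omega .$$

## II. Problem Setup

### A. Network Model and Brief Review of LQR

Consider the network
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$

**Assumption 1:** $A=-L$, where $L$ is symmetric and $0\preceq L\preceq I$. Moreover, $\|B\|\le1$.

**Assumption 2:** $(A,B)$ is stabilizable. Under Assumption 1, this means $L+BB^{\mathsf T}\succ0$.

After scaling, these assumptions cover every connected undirected consensus network with inputs at one or more nodes. The matrix $L$ may be singular, and its nonzero eigenvalues may be arbitrarily small.

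Let $(x_i,u_i)$ be the response of (1) under $u=-Fx$ from $x_i(0)=Be_i$, which models an impulse at the $i$-th input. Define
$$J(F;Q):=\frac1m\sum_{i=1}^m\int_0^\infty\left(x_i^{\mathsf T}Qx_i+u_i^{\mathsf T}u_i\right)dt$$
if $A-BF$ is Hurwitz, and $J(F;Q):=\infty$ otherwise. Let $J^\star(Q):=\inf_FJ(F;Q)$. Dividing $A$ and $B$ by a common factor divides $J$ by that factor, so the norm bounds in Assumption 1 only fix a scale.

The following facts are classical [13]–[15].

**Lemma 1:** Let $(A,B)$ be stabilizable and $Q\succ0$. Then $A^{\mathsf T}W+WA+Q-WBB^{\mathsf T}W=0$ has a unique solution $W\succ0$. Put
$$F^\star:=B^{\mathsf T}W,\qquad G:=(j\omega I-A)^{-1}B,\qquad H:=(j\omega I-A+BF^\star)^{-1}B .$$

i) $F^\star$ is stabilizing and $J^\star(Q)=\operatorname{tr}(B^{\mathsf T}WB)/m$. For every stabilizing $F$,
$$J(F;Q)-J^\star(Q)=\frac1m\int_0^\infty\|(F-F^\star)e^{(A-BF)t}B\|_F^2\,dt .$$

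ii) $H^*QH+(I-F^\star H)^*(I-F^\star H)=I$ for every $\omega$.

iii) If $A$ has no eigenvalue with positive real part, then
$$J^\star(Q)=\frac1{2\pi m}\int_{\mathbb R}\log\det(I+G^*QG)\,d\omega . \tag{2}$$
This formula also holds for $Q\succeq0$.

*Proof:* For i) and ii), see [13], [14]. Since $I-F^\star H=(I+F^\star G)^{-1}$ and $H=G(I+F^\star G)^{-1}$, claim ii) gives
$$\det(I+G^*QG)=\left|\frac{\det(j\omega I-A+BF^\star)}{\det(j\omega I-A)}\right|^2.$$
The principal value of $\frac1{2\pi}\int_{\mathbb R}\log(|j\omega-\mu|^2/\omega^2)\,d\omega$ is $|\operatorname{Re}\mu|$. Summing over the eigenvalues gives $\operatorname{tr}A-\operatorname{tr}(A-BF^\star)=\operatorname{tr}(B^{\mathsf T}WB)$. For $Q\succeq0$, use $J^\star(Q)=\inf_{\delta>0}J^\star(Q+\delta I)$ and dominated convergence. $\square$

Under Assumptions 1–2 we have $\|G\|\le1/|\omega|$, so (2) gives $J^\star(Q)\le1$ whenever $0\preceq Q\preceq I$.

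### B. Purpose and Approach

Define the *necessary dimension* $\hat n_\epsilon$ as the least $\hat n$ for which some $P\in\mathbb R^{\hat n\times n}$ has the following property: for every $0\preceq Q\preceq I$, there is an $\hat F$ with
$$J(\hat FP;Q)\le J^\star(Q)+\epsilon .$$
As in [1], $P$ is chosen without reference to $Q$. Otherwise a near-optimal gain could itself serve as $P$, and finding the compression would amount to solving the full problem.

Define the impulse response and the finite-horizon gramian by
$$X(t):=e^{At}B,\qquad\Phi_T:=\int_0^TX(t)X(t)^{\mathsf T}dt .$$
Let $r(T)$ be the number of eigenvalues of $\Phi_T$ that exceed $1/T$. This numerical rank is nondecreasing in $T$. Under Assumptions 1–2, we will show for $0<\epsilon\le1/2$ that
$$r\!\left(\epsilon^{-1/5}/16\right)-3m\;<\;\hat n_\epsilon\;\le\;r\!\left(C\epsilon^{-11}\right)+m\;\le\;Cm\log^2(1/\epsilon), \tag{3}$$
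where the first inequality also assumes $B^{\mathsf T}B=I$. This last condition holds when unit inputs act at distinct nodes.

## III. Proposed Algorithm

### A. Numerical Rank of the Data

We begin with an elementary variant of the decay estimates in [6]–[9].

**Lemma 2:** Let Assumption 1 hold, let $T\ge2$, and put $d:=1+\lceil\log_2T\rceil$. The eigenvalues $\phi_1\ge\phi_2\ge\cdots$ of $\Phi_T$ satisfy
$$\frac{r(T)}T+\sum_{i>r(T)}\phi_i\le\frac{m(d^2+1)}T. \tag{4}$$

*Proof:* Partition $[0,1]$ into the intervals $(a/2,a]$ for $a=1,2^{-1},\dots,2^{2-d}$, and the interval $[0,a]$ with $a=2^{1-d}\le1/T$. On each interval, keep the first $d$ terms of
$$e^{-\lambda t}=e^{-at}\sum_{i\ge0}\frac{((a-\lambda)t)^i}{i!}.$$
For $t\le T$, the error is at most $2^{-d}$ on the intervals of the first kind, and at most $(at)^d/d!\le2^{1-d}$ on the last one. Both bounds are at most $1/T$.

Let $\Pi_1,\dots,\Pi_d$ be the corresponding spectral projectors of $L$. The columns of $\Pi_kL^iB$, for $1\le k\le d$ and $0\le i<d$, span a space of dimension at most $md^2$. The component of $X(t)$ orthogonal to this space has Frobenius norm at most $\sqrt m/T$. Hence $\sum_{i>md^2}\phi_i\le m/T$. The left side of (4) equals $\sum_i\min\{\phi_i,1/T\}$, and the claim follows. $\square$

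### B. Construction of $P$ from Data

**Assumption 3:** $A$ and $B$ are unknown, but $X(t)$ is measured without noise for $0\le t\le T$.

Let $Z\in\mathbb R^{n\times r(T)}$ contain orthonormal eigenvectors of $\Phi_T$ for the eigenvalues above $1/T$, and write $\Phi_TZ=Z\Lambda$. The choice in the spirit of [1] would be $P=Z^{\mathsf T}$. We instead take $P$ with orthonormal rows such that
$$\operatorname{im}P^{\mathsf T}=\operatorname{im}[B,\ LZ]. \tag{5}$$
Define the Nyström approximation of $L$ and its remainder by
$$\hat L:=LZ(Z^{\mathsf T}LZ)^\dagger Z^{\mathsf T}L,\qquad N:=L-\hat L,$$
with $\hat L=0$ if $r(T)=0$. We have $\hat L=L^{1/2}\Pi L^{1/2}$, where $\Pi$ is the orthogonal projector onto $\operatorname{im}L^{1/2}Z$. Therefore,
$$0\preceq\hat L\preceq L,\qquad0\preceq N\preceq L,\qquad NZ=0,\qquad\operatorname{im}\hat L=\operatorname{im}LZ. \tag{6}$$

The matrices $P$, $PB$, $P\hat LP^{\mathsf T}$ and $PNP^{\mathsf T}$ can be computed from the data. Indeed, $B=X(0)$, $LB=-\dot X(0)$, and
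$$L^kZ=(-1)^k\int_0^TX^{(k)}(t)X(t)^{\mathsf T}Z\Lambda^{-1}dt,\qquad k=1,2 .$$

### C. Policy Iteration on the Compressed State

---

**Algorithm 1:** Compressed policy iteration with gain regularization

**Initialization:** Fix $T\ge2$ and put $\eta:=T^{-1/10}$.

**Data Collection and Preconditioning:**

1. Measure $X(t)$ on $[0,T]$. Compute $P$ in (5), $\hat A:=-P\hat LP^{\mathsf T}$ and $\hat B:=PB$.

**Policy Improvement:**

2. Given $Q$, put $\hat Q:=P(Q+\eta^2I+\eta^{-6}N)P^{\mathsf T}$. Find $\hat W\succ0$ satisfying
$$\hat A^{\mathsf T}\hat W+\hat W\hat A+\hat Q-\hat W\hat B\hat B^{\mathsf T}\hat W=0. \tag{7}$$

3. Return $F=\hat FP$, where $\hat F:=\hat B^{\mathsf T}(\hat W^{-1}+\eta^6I)^{-1}$.

---

By (5) and (6), $\hat A-\hat B\hat B^{\mathsf T}\prec0$. Thus $\hat W$ exists, and it is the limit of Kleinman's policy iteration [16] started from the gain $\hat B^{\mathsf T}$. Each iteration costs $\mathcal O(\hat n^3)$. Unlike the method of [1], the algorithm forms the reduced matrices explicitly.

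**Theorem 1:** Let Assumptions 1–3 hold and let $T\ge2$. For every $0\preceq Q\preceq I$, Algorithm 1 has the following properties:

i) $P$ does not depend on $Q$, and has $\hat n\le r(T)+m\le m(d^2+2)$ rows, where $d=1+\lceil\log_2T\rceil$.

ii) $A-BF$ is Hurwitz.

iii) $J(F;Q)\le J^\star(Q)+CT^{-1/10}\log T$.

Claim i) follows from (4) and (5). The other claims are proved in the next section. Taking $T=C\epsilon^{-11}$ gives the upper bounds in (3). In particular, the experiment need not last as long as the slowest time constant of the network.

## IV. Stability and Performance Analysis

Throughout this section, the hypotheses of Theorem 1 hold. Define
$$\hat J:=\frac1m\operatorname{tr}(\hat B^{\mathsf T}\hat W\hat B),\qquad S:=P^{\mathsf T}\hat W^{-1}P,\qquad W:=(S+\eta^6I)^{-1}.$$
We split each state as
$$x=y+q,\qquad y:=SWx\in\operatorname{im}P^{\mathsf T},\qquad q:=\eta^6Wx. \tag{8}$$

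### A. Closed-Loop Stability

**Lemma 3:** The gain $F$ is the optimal gain of the full network (1) for a weight $\tilde Q\succ0$ satisfying
$$x^{\mathsf T}\tilde Qx=y^{\mathsf T}(Q+\eta^2I)y+\eta^{-6}\left(x^{\mathsf T}Nx+q^{\mathsf T}(L+\hat L)q\right). \tag{9}$$
Furthermore, $J^\star(\tilde Q)\le\hat J$.

*Proof:* Since $PW=(\hat W^{-1}+\eta^6I)^{-1}P$ and $B^{\mathsf T}=\hat B^{\mathsf T}P$, we have $F=B^{\mathsf T}W$. Define $\tilde Q:=LW+WL+WBB^{\mathsf T}W$, so that $W$ solves the Riccati equation for $\tilde Q$. With $p:=Wx=\eta^{-6}q$,
$$x^{\mathsf T}\tilde Qx=2p^{\mathsf T}\hat Ly+\|B^{\mathsf T}p\|^2+\eta^{-6}\left(2q^{\mathsf T}Ny+2q^{\mathsf T}Lq\right). \tag{10}$$
Evaluate the quadratic form (7) at $Py=\hat W^{-1}Pp$. Because $y$ and the columns of $\hat L$ and $B$ lie in $\operatorname{im}P^{\mathsf T}$, this gives
$$2p^{\mathsf T}\hat Ly+\|B^{\mathsf T}p\|^2=y^{\mathsf T}(Q+\eta^2I+\eta^{-6}N)y .$$
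Substituting into (10) and using $2L-N=L+\hat L$ proves (9).

If (9) vanishes, then $y=0$ and $Lq=0$. By (10), $B^{\mathsf T}q=0$ as well, and Assumption 2 gives $x=q=0$. Hence $\tilde Q\succ0$, and Lemma 1 shows that $F$ is optimal for $\tilde Q$. Finally,
$$B^{\mathsf T}WB=\hat B^{\mathsf T}(\hat W^{-1}+\eta^6I)^{-1}\hat B\preceq\hat B^{\mathsf T}\hat W\hat B.\qquad\square$$

This lemma proves claim ii) of Theorem 1. The proof uses no approximation property of $Z$, so a poor compression cannot cause instability. It also covers semi-stable networks without knowledge of the null vector of $A$.

### B. Cost of the Implemented Controller

The weight (9) applies $Q$ to $y$, whereas the true cost applies it to $y+q$. We therefore need to show that $q$ has little energy, even when the closed loop has arbitrarily slow modes.

**Lemma 4:** $J(F;Q)^{1/2}\le\hat J^{1/2}+C\eta\,(\hat n/m+\log T)^{1/2}$.

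*Proof:* In this proof, $x(\omega):=(j\omega I-A+BF)^{-1}B$. Define $y(\omega)$ and $q(\omega)$ by (8), and put $w:=I-Fx$. Then
$$(j\omega I+L)x=Bw,\qquad B^{\mathsf T}q=\eta^6(I-w). \tag{11}$$
Lemma 1 ii), applied to $\tilde Q$, gives $x^*\tilde Qx+w^*w=I$. By (9) and (11), at every frequency,
$$\|w\|\le1,\quad\|y\|\le\eta^{-1},\quad\|N^{1/2}x\|\le\eta^3,\quad\|L^{1/2}q\|\le\eta^3,\quad\|B^{\mathsf T}q\|\le2\eta^6. \tag{12}$$
Parseval's identity and Lemma 3 give $\|Q^{1/2}y\|_{\mathbb R}^2+\|Fx\|_{\mathbb R}^2\le\hat J$. The triangle inequality then yields
$$J(F;Q)^{1/2}\le\hat J^{1/2}+\|q\|_{\mathbb R}. \tag{13}$$

First, consider $|\omega|\ge\eta^4$. Fix a unit vector $v\in\mathbb C^m$, and write $x_v=xv$, and similarly for $y$, $q$ and $w$. Since $S\succeq0$, the number $q_v^*x_v$ is real and at least $\|q_v\|^2$. In particular, $\|q_v\|\le\|x_v\|\le1/|\omega|$. Pairing the first equation of (11) with $q_v$ and taking imaginary parts gives
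$$|\omega|\,\|q_v\|^2\le|q_v^*Bw_v|+|q_v^*Ly_v|\le2\eta^6+\eta^2\le3\eta^2 .$$
Therefore,
$$\|q\|^2_{\{|\omega|\ge\eta^4\}}\le\frac1\pi\int_{\eta^4}^\infty\min\left\{\frac{3\eta^2}\omega,\frac1{\omega^2}\right\}d\omega\le C\eta^2\log T. \tag{14}$$

Next, consider $|\omega|<\eta^4$. Put $M:=L+\eta^{-4}(BB^{\mathsf T}+\hat L)\succ0$, and let $U$ be the orthogonal projector onto $\operatorname{im}N^{1/2}P^{\mathsf T}$. Since $Ny=N^{1/2}UN^{1/2}y$, we can rearrange (11) as
$$(j\omega I+M)q=Eg-j\omega y,$$
where
$$E:=\begin{bmatrix}\eta^{-2}B&\eta^{-2}\hat L^{1/2}&N^{1/2}U\end{bmatrix},\qquad g:=\begin{bmatrix}\eta^2w+\eta^{-2}B^{\mathsf T}q\\ \hat L^{1/2}(\eta^{-2}q-\eta^2y)\\-N^{1/2}y\end{bmatrix}.$$
By (6) and (12), the blocks of $g$ have norms at most $3\eta^2$, $2\eta$ and $2\eta^3$. Thus $\|g\|^2\le17\eta^2$. Moreover, $EE^{\mathsf T}\preceq M$ and $\operatorname{rank}E\le2\hat n$, so
$$\frac1{2\pi}\int_{\mathbb R}\|(j\omega I+M)^{-1}E\|_F^2\,d\omega=\frac12\operatorname{tr}(E^{\mathsf T}M^{-1}E)\le\hat n .$$
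This bound does not involve the smallest eigenvalue of $M$. Since also $\|j\omega(j\omega I+M)^{-1}y\|\le\eta^{-1}$, we obtain
$$\|q\|_{\{|\omega|<\eta^4\}}\le\eta\sqrt{17\hat n/m}+\eta .$$
Together with (13) and (14), this proves the claim. $\square$

### C. Comparison with the Optimal Cost

**Lemma 5:** $\hat J\le J^\star(Q)+C\eta\log T$.

*Proof:* Let $G:=(j\omega I+L)^{-1}B$ and
$$\hat G:=(j\omega I+\hat L)^{-1}B=P^{\mathsf T}(j\omega I-\hat A)^{-1}\hat B .$$
Both have norm at most $1/|\omega|$. Applying (2) to the reduced problem gives
$$\hat J=\frac1{2\pi m}\int_{\mathbb R}\log\det\left(I+\hat G^*(Q+\eta^2I+\eta^{-6}N)\hat G\right)d\omega. \tag{15}$$
The frequencies $|\omega|<\eta$ contribute at most
$$\frac1\pi\int_0^\eta\log(1+3\eta^{-6}\omega^{-2})\,d\omega\le C\eta\log T .$$

Let $\Omega:=\{|\omega|\ge\eta\}$, so that $\|G\|_\Omega$ and $\|\hat G\|_\Omega$ are at most $\eta^{-1/2}$. Write
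$$G=\int_0^Te^{-j\omega t}X(t)\,dt+e^{-j\omega T}e^{-LT}G .$$
By (6), we have $N^{1/2}X=N^{1/2}(I-ZZ^{\mathsf T})X$ and $\|N^{1/2}e^{-LT}\|\le\|L^{1/2}e^{-LT}\|\le T^{-1/2}$. Parseval's identity, (4) and $T=\eta^{-10}$ now give
$$\|N^{1/2}G\|_\Omega\le\sqrt{(d^2+1)/T}+(T\eta)^{-1/2}\le C\eta^{9/2}.$$
From $\hat G-G=(j\omega I+\hat L)^{-1}NG$, it follows that
$$\|\hat G-G\|_\Omega\le C\eta^{7/2},\qquad\|N^{1/2}\hat G\|_\Omega\le C\eta^{7/2}.$$

For $K_0,K_1\succeq0$, concavity gives
$$\log\det(I+K_1)-\log\det(I+K_0)\le\operatorname{tr}\left((I+K_0)^{-1}(K_1-K_0)\right),$$
which is at most the trace norm of $K_1-K_0$. By the Cauchy–Schwarz inequality, the contribution of $\Omega$ to (15) therefore exceeds its contribution to (2) by at most
$$\|\hat G-G\|_\Omega\left(\|\hat G\|_\Omega+\|G\|_\Omega\right)+\eta^2\|\hat G\|_\Omega^2+\eta^{-6}\|N^{1/2}\hat G\|_\Omega^2\le C\eta .$$
The integrand of (2) is nonnegative, so the claim follows. $\square$

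*Proof of Theorem 1 iii):* By claim i), $\hat n/m\le C\log^2T$. Lemma 4 then gives $J(F;Q)^{1/2}\le\hat J^{1/2}+C\eta\log T$. Since $J^\star(Q)\le1$ and $\eta\log T$ is bounded, Lemma 5 gives $\hat J\le C$. Squaring and applying Lemma 5 again yields $J(F;Q)\le J^\star(Q)+C\eta\log T$. $\square$

## V. Necessity of Low-Rank Controllability

We next prove a lower bound that applies to every linear compression, even one designed from the exact model. In place of symmetry we assume $\|I+A\|\le1$. This follows from Assumption 1, and it also holds for weight-balanced directed consensus networks with weighted degrees at most one.

**Theorem 2:** Suppose that $\|I+A\|\le1$, $B^{\mathsf T}B=I$, and $(A,B)$ is stabilizable. Then, for every $\epsilon>0$,
$$\hat n_\epsilon>r(T)-3m,\qquad T:=\epsilon^{-1/5}/16 .$$

*Proof:* We have $\|A\|\le2$ and $\|e^{At}\|\le1$. If $T<1$, then $r(T)=0$, so assume $T\ge1$. Let $P$ have at most $r(T)-3m$ rows. We construct a weight for which $P$ fails.

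By counting dimensions, there is a $V\in\mathbb R^{n\times m}$ with orthonormal columns in the span of the first $r(T)$ eigenvectors of $\Phi_T$ such that
$$B^{\mathsf T}V=0,\qquad B^{\mathsf T}\Phi_TA^{\mathsf T}V=0,\qquad P\Phi_TA^{\mathsf T}V=0. \tag{16}$$
With $\theta:=1/400$, define
$$\Delta:=\theta(A^{\mathsf T}VB^{\mathsf T}+BV^{\mathsf T}A),\quad W:=\tfrac18I+\Delta,\quad Q:=WBB^{\mathsf T}W-A^{\mathsf T}W-WA .$$

First, we show $0\prec Q\preceq I$. Since $\|\Delta\|\le0.01$, we have $W\succ0$, $\|W\|\le0.135$ and $\|Q\|<1$. Given $x$, put $a:=\|Ax\|$ and $b:=\|B^{\mathsf T}x\|$, so that $\|\Delta x\|\le\theta(a+2b)$. The bound $\|I+A\|\le1$ implies
$$-2x^{\mathsf T}Ax\ge\max\{\|Ax\|^2,\|A^{\mathsf T}x\|^2\}. \tag{17}$$
Hence
$$x^{\mathsf T}Qx\ge\frac{a^2}8+\frac{b^2}{64}-\theta\left(2a+\frac b4\right)(a+2b)\ge\left(\frac1{64}-5\theta\right)(a^2+b^2).$$
If $a=b=0$, then $A^{\mathsf T}x=0$ by (17), and stabilizability gives $x=0$. Thus $Q\succ0$, and its optimal gain is
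$$F^\star=B^{\mathsf T}W=\left(\tfrac18I+\theta B^{\mathsf T}A^{\mathsf T}V\right)B^{\mathsf T}+\theta V^{\mathsf T}A .$$

Next, we show that every $F=\hat FP$ is far from $F^\star$. Put $D:=F-F^\star$. Let $v\in\mathbb R^m$ be a unit vector and let $z:=Vv$. The vector $D^{\mathsf T}v$ equals $-\theta A^{\mathsf T}z$ plus an element of $\operatorname{im}[P^{\mathsf T},B]$. By (16), these two terms are $\Phi_T$-orthogonal. Therefore,
$$v^{\mathsf T}D\Phi_TD^{\mathsf T}v\ge\theta^2\int_0^T\|\dot X^{\mathsf T}z\|^2dt\ge\frac{\theta^2}{T^2}\int_0^T\|X^{\mathsf T}z\|^2dt\ge\frac{\theta^2}{T^3}, \tag{18}$$
where the middle inequality uses $X(0)^{\mathsf T}z=0$.

Finally, suppose that $J(F;Q)\le J^\star(Q)+\epsilon$. For a gain $K$, let $\mathcal C_K$ map $f\in\mathcal L_2([0,T];\mathbb R^m)$ to the terminal state of
$$\dot x=(A-BK)x+Bf,\qquad x(0)=0 .$$
Let $\mathcal K_0$ and $\mathcal K_1$ be the causal convolution operators on this space with kernels $F^\star e^{At}B$ and $De^{(A-BF)t}B$, respectively. Regarding a difference of feedbacks as an input gives
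$$\mathcal C_0=\mathcal C_{F^\star}(I+\mathcal K_0),\qquad\mathcal C_F=\mathcal C_{F^\star}(I-\mathcal K_1). \tag{19}$$
Here $\mathcal C_0\mathcal C_0^*=\Phi_T$ and $\|I+\mathcal K_0\|\le2T$. By (18), the operator $\mathcal R:=D\mathcal C_{F^\star}$ has rank $m$, and $\|\mathcal R^\dagger\|\le800T^{5/2}$. On the other hand, Lemma 1 i) gives
$$\|D\mathcal C_F\|_F^2\le m\epsilon,\qquad\|\mathcal K_1\|_F^2\le Tm\epsilon .$$
By (19), the rank-$m$ orthogonal projector $\mathcal R^\dagger\mathcal R$ equals $\mathcal R^\dagger D\mathcal C_F+\mathcal R^\dagger\mathcal R\mathcal K_1$. Taking Hilbert–Schmidt norms, we get
$$\sqrt m\le\left(800T^{5/2}+T^{1/2}\right)\sqrt{m\epsilon}\le\frac{801}{1024}\sqrt m,$$
which is a contradiction. $\square$

This theorem completes (3). Its constants do not depend on $n$, $m$ or the stability margin.

## VI. Examples

### A. Case 1: Undirected Path

Let $L$ be one quarter of the Laplacian of the unweighted path with $\ell$ nodes, and let $B=e_1$. The following proof uses the Cauchy structure of the gramian [17], with geometrically spaced points as in [18].

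**Proposition 1:** There is an absolute $\epsilon_0>0$ with the following property. For all $m\ge1$ and $\epsilon\le\epsilon_0$, the network formed by $m$ disjoint copies of this path, with $\ell=\lfloor\epsilon^{-1/20}/2\rfloor$, satisfies $\hat n_\epsilon\ge cm\log^2(1/\epsilon)$.

*Proof:* Consider one copy. For $1\le i\le\ell/2$, the eigenvalues of $L$ and the corresponding components of $B$ satisfy
$$\lambda_i=\sin^2\frac{\pi i}{2\ell}\in\left[\frac1{\ell^2},\frac12\right],\qquad b_i^2=\frac2\ell\cos^2\frac{\pi i}{2\ell}\ge\frac1\ell .$$
In this range, $\lambda_i/i$ is increasing.

Put $h:=\pi^2/\log\ell$, $i_1:=\lceil1/h\rceil$ and $i_{k+1}:=\lceil e^hi_k\rceil\le e^{2h}i_k$. For large $\ell$, the number $\nu$ of these indices not exceeding $\ell/2$ is at least $(\log\ell)^2/30$. The eigenvalues $\mu_k:=\lambda_{i_k}$, $k\le\nu$, satisfy $\mu_{k+1}/\mu_k\ge e^h$.

The inversion formula for the positive definite Cauchy matrix $\Gamma:=[1/(\mu_k+\mu_l)]$ gives
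$$(\Gamma^{-1})_{ll}=2\mu_l\prod_{k\ne l}\left(\frac{\mu_l+\mu_k}{\mu_l-\mu_k}\right)^2\le\prod_{k\ge1}\coth^4\frac{kh}2\le e^{\pi^2/h}=\ell ,$$
where we used $\int_0^\infty\log\coth t\,dt=\pi^2/8$. Thus $\operatorname{tr}\Gamma^{-1}\le\ell^2/2$, and $\Gamma\succeq2\ell^{-2}I$.

In the eigenbasis of $L$, the corresponding principal submatrix of $\Phi_T$ has entries
$$b_{i_k}b_{i_l}\left(1-e^{-(\mu_k+\mu_l)T}\right)\Gamma_{kl}.$$
For $T=\ell^4$, the exponential terms change $\Gamma$ by at most $\ell^3e^{-2\ell^2}\le\ell^{-2}$ in norm. The submatrix is therefore at least $\ell^{-3}I$, and interlacing gives $r(\ell^4)\ge\nu$.

For $m$ copies, $r(\ell^4)\ge m\nu$. Since $\ell^4\le\epsilon^{-1/5}/16$, Theorem 2 gives $\hat n_\epsilon>m(\nu-3)$. $\square$

Together with Theorem 1, this shows that, uniformly in $m$ and $\epsilon\le\epsilon_0$,
$$\sup\hat n_\epsilon=\Theta\!\left(m\log^2(1/\epsilon)\right),$$
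where the supremum is over networks of all sizes that satisfy Assumptions 1–2.

The example also shows that some restriction on the disturbance is needed. Replacing $(A,B)$ by $(\beta A,\beta B)$ with small $\beta>0$ preserves Assumptions 1–2, and multiplies the cost from a fixed initial state by $1/\beta$. On a suitable path, an excess cost of at most one from $x(0)=e_1$ then requires $c\log^2(1/\beta)$ states. No bound in terms of $m$ and $\epsilon$ alone can therefore cover arbitrary unit initial states.

### B. Case 2: Directed Path

Consider the transportation chain
$$\dot x_1=-x_1+u,\qquad\dot x_{i+1}=x_i-x_{i+1},\quad1\le i<n. \tag{20}$$
Here $I+A$ is a shift matrix, so Theorem 2 applies.

**Proposition 2:** If $n\ge\epsilon^{-1/5}$, then the network (20) satisfies $\hat n_\epsilon\ge\epsilon^{-1/10}/36-8$.

*Proof:* Let $T:=\epsilon^{-1/5}/16$. We may assume $T\ge1$, since otherwise the bound is negative. Let $\Psi$ be the leading block of $\Phi_T$ of order $\lceil3T\rceil+1\le5T\le n$. The entries of $X(t)$ are the Poisson probabilities $e^{-t}t^i/i!$, $0\le i<n$. Hence $\Psi$ has nonnegative entries and row sums at most one, so $\|\Psi\|\le1$.

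For $t\le T$, Chebyshev's inequality places mass at least $3/4$ on the indices with $|i-t|\le2\sqrt T$. There are at most $5\sqrt T$ such indices, and all belong to the block. The Cauchy–Schwarz inequality gives
$$\operatorname{tr}\Psi\ge T\,\frac{(3/4)^2}{5\sqrt T}\ge\frac{\sqrt T}9 .$$
The eigenvalues not exceeding $1/T$ contribute at most $5$ to this trace. By interlacing, $r(T)\ge\sqrt T/9-5$, and Theorem 2 gives the claim. $\square$

All eigenvalues of (20) equal $-1$. Thus a real spectrum with a large gap cannot replace symmetry in Theorem 1.

## VII. Conclusion

For normalized, stabilizable undirected networks with matched disturbances, we showed that a cost-independent compression needs $\Theta(m\log^2(1/\epsilon))$ states in the worst case. A stabilizing controller that attains this order can be computed from noise-free data on a horizon independent of the network. For orthonormal input directions, the numerical rank of the gramian also bounds the necessary dimension from below, which gives a converse to the principle behind [1].

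The exponents $11$ and $1/5$ in (3) have not been optimized, and the guaranteed horizon is long. It remains open to close this gap, to treat measurement noise, and to obtain corresponding upper bounds for directed and oscillatory networks.
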